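\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Generalization Rates for the Minimax Approach\\ to Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a prediction rule is judged by its worst-case loss over all distributions that have the true feature marginal and whose cross-moments lie within $\ell_p$-distance $\epsilon$ of the true ones. How well can such a rule be learned from $n$ samples? Farnia and Tse showed that the maximum conditional entropy rule has excess worst-case risk $O(1/(\epsilon\sqrt n))$. In this paper, we determine the optimal rate. Under their hypotheses, with $q$ the exponent conjugate to $p$, we show that the same rule achieves $(\epsilon n)^{-1/2}+(\epsilon^q n)^{-2/(4-q)}$ for $1<q\le2$, and $\sqrt{\log(1/\epsilon)/(\epsilon n)}$ for $q=1$. For the 0-1 loss we prove lower bounds against all learning algorithms, which match these rates and their dependence on the confidence level up to constants depending only on $q$. The maximum entropy machine is therefore rate-optimal. Our upper bound also extends to multi-class problems, with logarithmic dependence on the number of classes.
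\end{abstract}

\section{Introduction}

The minimax approach to supervised learning replaces the empirical distribution $\hat P_n$ of a feature vector $\bX$ and a target $Y$ by a set of distributions $\Gamma(\hat P_n)$, and selects the rule whose largest expected loss over that set is smallest. Building on the game-theoretic view of maximum entropy in \cite{GD}, Farnia and Tse \cite{FT} proposed a set that fixes the marginal of $\bX$ and lets the cross-moments of $\bX$ and $Y$ move by $\epsilon$ in the $\ell_p$-norm. The resulting problem is dual to fitting a generalized linear model with an $\ell_q$ penalty, where $1/p+1/q=1$. It yields regularized logistic regression for the logarithmic loss and the maximum entropy machine (MEM) for the 0-1 loss. A closely related adversarial classifier appears in \cite{Fathony}.

The statistical guarantee for this approach is Theorem 3 of \cite{FT}. For $1\le q\le 2$ and features of bounded Euclidean norm, it shows that with probability $1-\delta$ the learned rule is minimax against $\Gamma(\tilde P)$, the set centered at the underlying distribution, up to an error of order
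\begin{equation}\label{eq:old}
M\kappa\sqrt{\log(e/\delta)/n}.
\end{equation}
Here $M$ is the maximum entropy and $\kappa$ is $1/\epsilon$ in normalized units. Thus an error of $M\eta$ is guaranteed after about $\kappa^2/\eta^2$ samples. This bound does not distinguish between the different norms, and it gives nothing at the radius $\epsilon\asymp n^{-1/2}$ at which the cross-moments fluctuate. What is the true number of samples needed?

Several lines of work bear on this question. Mazuelas et al.\ \cite{MSP,MRG} prove guarantees for minimax classifiers whose distribution sets leave the marginal of $\bX$ free, which is a different benchmark. On the dual side, \cite{SSS} gives fast rates for regularized objectives with a strongly convex penalty, and \cite{ACL} treats norm penalties under a Bernstein condition. Neither property is available here. The closest work is by Alishahi, Munteanu, Omlor and Phillips \cite{AMOP}, who study how many samples approximate a regularized binary classification objective \emph{uniformly} to relative error $\eta$. For the $\ell_2$ penalty they show that order $\kappa^2/\eta^2$ is sufficient and necessary, so this route cannot improve \eqref{eq:old}. For the $\ell_1$ penalty they obtain $\kappa/\eta^2$ up to polylogarithmic factors, and a lower bound of order $\kappa\log\kappa/\eta^2$. Their lower bounds concern uniform approximation and do not restrict a learning algorithm.

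We answer the question for every $q\in[1,2]$, as summarized in Table \ref{tab}. For $q=2$, learning turns out to need fewer samples than uniform approximation. For $1<q<2$, the exponents of both $\kappa$ and $\eta$ depend on the norm. For $q=1$, exactly one logarithm is needed. The upper bounds hold for general losses and for the unmodified rule of \cite{FT}, with no smoothness, margin or sparsity assumption. The lower bounds hold for the worst-case 0-1 risk itself, against algorithms that may output arbitrary randomized rules.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Penalty & Earlier upper bound & Optimal order (Corollary \ref{cor})\\
\midrule
$q=2$ & $\kappa^2/\eta^2$ \ \cite{FT,AMOP} & $\kappa/\eta^2+\kappa^2/\eta$\\
$1<q<2$ & $\kappa^2/\eta^2$ \ \cite{FT} & $\kappa/\eta^2+\kappa^q/\eta^{2-q/2}$\\
$q=1$ & $(\kappa/\eta^2)\log^3(\kappa/\eta)\log\log(\kappa/\eta)$ \ \cite{AMOP} & $(\kappa/\eta^2)\log\kappa$\\
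\bottomrule
\end{tabular}
\caption{Samples needed for excess worst-case 0-1 risk $\eta$, at constant confidence}\label{tab}
\end{table}

The upper bound has two ingredients. First, although a norm penalty has no curvature along rays, for $q>1$ it confines all near-optimal parameters to a thin neighborhood of a single ray. Second, the dual loss is nonnegative and has bounded mean on the near-optimal set. We turn these facts into a Rademacher bound that loses no logarithms. For this step we chain mutual information, a method introduced in \cite{AAV} and developed with noisy channels in \cite{ZTL,Liu}; see also \cite{CR,Zadik} for its relation to majorizing measures. The passage from a local complexity to an excess risk bound follows the usual pattern \cite{BBM}.

\section{Two Hard Examples}

In this section, we informally describe two classification problems that explain the two terms of the rate. Their exact versions are analyzed in Appendix \ref{app:lower}.

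\subsection{One Dimension: Rare Outliers}
Let most samples have a small signed feature $YX$ of order $\epsilon$, and let a fraction of order $\epsilon$ have $YX=-1$. By changing the labels of the outliers, the adversary gains room to change many other labels without violating the moment constraint. Whether one should predict confidently on the typical samples therefore depends on whether the outlier frequency exceeds a threshold. This frequency can be estimated only to relative accuracy $(\epsilon n)^{-1/2}$, which is the first term.

\subsection{High Dimension: Weak Features}
Let there be $k$ pairs of coordinates, each carrying a label bias $\pm\eta$ of unknown sign. The signs cannot be learned if $k\gtrsim n\eta^2$. To exploit them, a linear rule changes the weights of each pair from $(\alpha,\alpha)$ to $(\alpha\pm1,\alpha\mp1)$, where the common level $\alpha\asymp\kappa k^{-1/q}$ is paid for by the rest of the data. This change raises the penalty by only $O(\alpha^{-2})$, so it is worthwhile when $k\lesssim\kappa^q\eta^{q/2}$. The two conditions on $k$ meet at $\eta\asymp(\kappa^q/n)^{2/(4-q)}$, which is the second term.

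\section{The Maximum Conditional Entropy Rule}

In this section, we recall the framework of \cite{FT}. Throughout, logarithms are natural, and $C,c$ denote positive absolute constants whose values may change between occurrences.

\subsection{Distribution Sets, Duality, Excess Worst-case Risk}
Let $L(y,a)\ge0$ be a loss function, extended to randomized actions by taking expectations. The entropy of a distribution $P$ of $Y$ is $H(P)=\inf_a\E_P[L(Y,a)]$, and the conditional entropy is $H(Y|\bX)=\inf_\psi\E[L(Y,\psi(\bX))]$, where $\psi$ ranges over randomized rules. We assume $M=\sup_PH(P)\in(0,\infty)$. Fix an encoding $\bth(Y)\in\R^t$, radii $\epsilon_1,\dots,\epsilon_t>0$, and conjugate exponents $1\le q\le2\le p\le\infty$. For a distribution $Q$ of $(\bX,Y)$ with $\bX\in\R^d$, let
\[
\Gamma(Q)=\bigl\{P:\ P_\bX=Q_\bX,\ \ \|\E_P[\theta_k(Y)\bX]-\E_Q[\theta_k(Y)\bX]\|_p\le\epsilon_k\ \text{ for } 1\le k\le t\bigr\}.
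\]
Define $F(\bz)=\sup_P\{H(P)+\E_P[\bth(Y)]^T\bz\}$ and, for $\bA\in\R^{t\times d}$ with rows $\bA_k$,
\[
J_Q(\bA)=\E_Q\bigl[F(\bA\bX)-\bth(Y)^T\bA\bX\bigr]+\sum_{k=1}^t\epsilon_k\|\bA_k\|_q .
\]
The duality theorem \cite[Theorem 2]{FT} states that
\begin{equation}\label{eq:dual}
\sup_{P\in\Gamma(Q)}H(Y|\bX)=\min_\bA J_Q(\bA).
\end{equation}

A dual solution is converted to a rule by a measurable map $\zeta$ from $\R^t$ to randomized actions satisfying
\begin{equation}\label{eq:link}
L(y,\zeta(\bz))\le F(\bz)-\bth(y)^T\bz\qquad\text{for all }y,\bz .
\end{equation}
That is, $\zeta(\bz)$ is a minimax action in the game defining $F(\bz)$. The proof of \eqref{eq:old} in \cite{FT} uses this same property, and we take such a map as given. Let $\hat P_n$ be the empirical distribution of $n$ i.i.d.\ samples from $\tilde P$. The \emph{maximum conditional entropy rule} is $\hat\psi_n(\bx)=\zeta(\hat\bA\bx)$, where $\hat\bA$ is any minimizer of $J_{\hat P_n}$. We measure a rule by its \emph{excess worst-case risk}
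\[
\Ex(\psi)=\sup_{P\in\Gamma(\tilde P)}\E_P[L(Y,\psi(\bX))]-\inf_{\psi'}\sup_{P\in\Gamma(\tilde P)}\E_P[L(Y,\psi'(\bX))].
\]
By \eqref{eq:link} and H\"older's inequality, the risk of $\hat\psi_n$ under any $P\in\Gamma(\tilde P)$ is at most $J_{\tilde P}(\hat\bA)$. By \eqref{eq:dual}, every rule has worst-case risk at least $\min J_{\tilde P}$. Hence, as observed in \cite{FT},
\begin{equation}\label{eq:reduce}
\Ex(\hat\psi_n)\le J_{\tilde P}(\hat\bA)-\min_\bA J_{\tilde P}(\bA).
\end{equation}

\subsection{Examples}
\subsubsection{Logarithmic loss}
With $t+1$ labels, let $\bth$ be the vector of indicators of the first $t$. Then $M=\log(t+1)$, and $\zeta(\bz)$ is the softmax of $(\bz,0)$. The rule is regularized logistic regression.
\subsubsection{0-1 loss}
With the same encoding, $M=t/(t+1)$, and $\zeta(\bz)$ is the Euclidean projection of $(\bz,0)$ onto the probability simplex. The rule is the MEM. For $Y\in\{-1,1\}$ we use $\theta(Y)=Y$, which is equivalent after rescaling $\epsilon$.
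\subsubsection{Quadratic loss}
For $Y\in[-1,1]$ and $\theta(Y)=Y$, we have $M=1$, and $\zeta(z)$ is $z/2$ clipped to $[-1,1]$. The rule is a clipped linear regression.

\section{Generalization of the Worst-case Risk}

Assume that $\|\bX\|_2\le B$ almost surely and $\|\bth(y)\|_1\le B_\theta$ for all $y$. For $t=1$ these are the hypotheses of \cite[Theorem 3]{FT}. For the indicator encoding, $B_\theta=1$ for any number of classes. Put
\[
\epsilon=\min_k\epsilon_k,\qquad \kappa=BB_\theta/\epsilon .
\]
We assume $\kappa\ge1$, which can be arranged by increasing $B$. The theorems of this section are proved in the Appendix.

\subsection{Upper Bound for General Loss Functions}

\begin{thm}\label{thm:upper}
Let $n\ge1$, $0<\delta<1$ and $\Lambda=\min\{p,\log(e\kappa)\}+\log t$. Define
\[
r=\sqrt{\frac{\kappa\log(et/\delta)}{n}}+\min\Biggl\{\Bigl(\frac{\Lambda\kappa^q}{n}\Bigr)^{1/2},\ \Bigl(\frac{(p-1)^{q/2}\Lambda\kappa^q}{n}\Bigr)^{2/(4-q)}\Biggr\},
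\]
where the second entry of the minimum is $+\infty$ if $q=1$. Then, in every dimension $d$, with probability at least $1-\delta$,
\[
\Ex(\hat\psi_n)\ \le\ J_{\tilde P}(\hat\bA)-\min_\bA J_{\tilde P}(\bA)\ \le\ CM(r+r^2).
\]
\end{thm}

The constant rule $\zeta(\mathbf 0)$ has risk at most $M$, so the range of interest is $r\le1$, where the bound is $O(Mr)$. For $t=1$ we have $\Lambda\kappa^q\le3\kappa^2$. Thus, up to an absolute constant, Theorem \ref{thm:upper} implies \eqref{eq:old} whenever \eqref{eq:old} is below $M$. Moreover, for $t=1$ we have $r\le C_qr^*$, where $C_q$ depends only on $q$ and
\begin{equation}\label{eq:rstar}
r^*=\begin{cases}
\sqrt{\dfrac{\kappa\log(e/\delta)}{n}}+\Bigl(\dfrac{\kappa^q}{n}\Bigr)^{2/(4-q)}&\text{if }1<q\le2,\\[3mm]
\sqrt{\dfrac{\kappa\log(e\kappa/\delta)}{n}}&\text{if }q=1.
\end{cases}
\end{equation}
For example, when $q=2$ and $\epsilon\asymp n^{-1/3}$, the rate improves from $n^{-1/6}$ to $n^{-1/3}$. When $1<q<2$ and $\epsilon\asymp n^{-1/2}$, the bound \eqref{eq:old} does not tend to zero, while ours is of order $n^{-1/4}+n^{-(2-q)/(4-q)}$.

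For $t>1$, the appendix of \cite{FT} derives, under an $\ell_p$ bound on the features, a guarantee proportional to $\sum_k1/\epsilon_k$. For equal radii this is linear in $t$, whereas $r$ depends on $t$ only through $\log t$.

\subsection{Lower Bound for the 0-1 Loss}

By a learning algorithm we mean any measurable, possibly randomized, map from $n$ samples to randomized rules. It may depend on all parameters of the problem other than $\tilde P$.

\begin{thm}\label{thm:lower}
Consider the 0-1 loss with $Y\in\{-1,1\}$ and $\theta(Y)=Y$. Let $1\le q\le2$, $\kappa=B/\epsilon\ge8$, $d\ge\kappa^q$, $n\ge1$ and $0<\delta\le1/8$. For every learning algorithm there is a finitely supported $\tilde P$ with $\|\bX\|_2\le B$ under which, with probability greater than $\delta$, the output $\psi$ satisfies
\[
\Ex(\psi)\ge c\min\{1,r^*\}.
\]
\end{thm}

Solving $r^*\asymp\eta$ for $n$ in the two theorems gives the sample complexity.

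\begin{cor}\label{cor}
In the setting of Theorem \ref{thm:lower}, let $0<\eta\le c$. Up to factors depending only on $q$, the least $n$ for which some algorithm guarantees $\Ex\le\eta$ with probability at least $1-\delta$, for every $\tilde P$ with $\|\bX\|_2\le B$, is
\[
\frac{\kappa\log(1/\delta)}{\eta^2}+\frac{\kappa^q}{\eta^{2-q/2}}\quad\text{if }1<q\le2,
\qquad\qquad
\frac{\kappa\log(\kappa/\delta)}{\eta^2}\quad\text{if }q=1 .
\]
The maximum entropy machine attains this order.
\end{cor}

The theorems also determine how fast the radius may shrink. For fixed $B$ and $\epsilon_n\to0$, the excess worst-case 0-1 risk can be made to vanish, uniformly over dimensions and distributions, if and only if $n\epsilon_n^q\to\infty$ when $q>1$, or $n\epsilon_n/\log(1/\epsilon_n)\to\infty$ when $q=1$. Our optimality claim concerns the binary 0-1 loss, and hence any bound for $t=1$ that holds for all losses. We do not claim that the rate is optimal for each individual loss, or that the factors $\log t$ are necessary.

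\subsection{Geometric Interpretation of Theorem \ref{thm:upper}}
Take $t=1$ and suppose that the moment constraint is active. The worst-case distribution then displaces the cross-moments to a boundary point of the $\ell_p$-ball of radius $\epsilon$. For $q>1$ this ball is smooth, so it has a single normal direction at that point, and a dual parameter can be nearly optimal only if it is nearly aligned with that normal. In normalized units, the $\eta$-optimal parameters lie within $\ell_q$-distance of order $\kappa\sqrt\eta$ from a segment of length $2\kappa$ (Lemma \ref{lem:ray}). The segment contributes an effective dimension $\kappa$, and its neighborhood contributes $(\kappa\sqrt\eta)^q$ (Lemma \ref{lem:rad}). The rate is the solution of $n\eta^2\asymp\kappa+(\kappa\sqrt\eta)^q$.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:upper}}

By \eqref{eq:reduce}, it suffices to bound the excess of the dual objective. We first normalize it. With $c_0=M/(2B_\theta)$, let
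\[
\phi_y(\bz)=M^{-1}\bigl[F(c_0\bz)-c_0\bth(y)^T\bz\bigr].
\]
The function $F$ is a supremum of affine functions whose slopes have $\ell_1$-norm at most $B_\theta$. Hence $\phi_y$ is convex and $1$-Lipschitz for the $\ell_\infty$-norm. Also $\phi_y(\mathbf 0)=1$, and taking a point mass in the definition of $F$ shows that $\phi_y\ge0$. Replace $\bX$ by $\bX/B$ and $\bA$ by $(B/c_0)\bA$. Then $\|\bX\|_2\le1$, and $J_{\tilde P}/M$ becomes
\[
J(\bA)=\tilde Pf_\bA+\Omega(\bA),\qquad f_\bA(\bx,y)=\phi_y(\bA\bx),\qquad\Omega(\bA)=\sum_k\nu_k\|\bA_k\|_q,
\]
where $\nu_k=\epsilon_k/(2BB_\theta)\ge1/R$ with $R=2\kappa$, and $Qf$ abbreviates $\E_Q[f]$. Let $\hat J$ be the same objective with $\hat P_n$ in place of $\tilde P$. Both objectives are continuous and coercive. Fix a minimizer $\bA^*$ of $J$. Comparison with $\bA=\mathbf 0$ gives $J(\bA^*)\le1$, $\Omega(\bA^*)\le1$ and $\Omega(\hat\bA)\le1$. For $\eta>0$, define the compact convex set
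\[
K_\eta=\{\bA:\ \Omega(\bA)\le1,\ \ J(\bA)\le J(\bA^*)+\eta\}.
\]
Every $\bA\in K_\eta$ satisfies
\begin{equation}\label{eq:K}
\sum_k\|\bA_k\|_q\le R,\qquad 0\le f_\bA\le1+R\le3\kappa,\qquad\tilde Pf_\bA\le1+\eta .
\end{equation}

\subsubsection{Shape of the Near-optimal Set}

\begin{lem}\label{lem:ray}
There are vectors $u_1,\dots,u_t$ of unit $\ell_q$-norm such that every $\bA\in K_\eta$ satisfies
\[
\sum_k\bigl\|\bA_k-\|\bA_k\|_q\,u_k\bigr\|_q\le\rho:=R\min\bigl\{2,\sqrt{8(p-1)\eta}\bigr\}.
\]
\end{lem}
\begin{proof}
The bound $2R$ holds for any unit vectors by \eqref{eq:K}, so assume $q>1$. By optimality of $\bA^*$ and the subdifferential sum rule, there are $v_k$ with $\|v_k\|_p\le1$ and $\langle v_k,\bA_k^*\rangle=\|\bA_k^*\|_q$ such that the matrix with rows $-\nu_kv_k$ is a subgradient of $\bA\mapsto\tilde Pf_\bA$ at $\bA^*$. Therefore
\[
J(\bA)-J(\bA^*)\ge\sum_k\nu_kg_k,\qquad g_k:=\|\bA_k\|_q-\langle v_k,\bA_k\rangle\ge0,
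\]
and so $\sum_kg_k\le R\eta$ on $K_\eta$. Choose a unit vector $u_k$ with $\langle v_k,u_k\rangle=\|v_k\|_p$. For unit vectors $a,u$, the uniform convexity inequality of \cite{BCL} reads $\|\frac{a+u}2\|_q^2+(q-1)\|\frac{a-u}2\|_q^2\le1$. Thus every unit vector $a$ satisfies
\[
\langle v_k,a\rangle\le\Bigl\langle v_k,\frac{a+u_k}2\Bigr\rangle\le\Bigl\|\frac{a+u_k}2\Bigr\|_q\le1-\frac{q-1}8\|a-u_k\|_q^2 .
\]
Since $(p-1)(q-1)=1$, homogeneity gives $\|\bA_k-\|\bA_k\|_qu_k\|_q^2\le8(p-1)\|\bA_k\|_q\,g_k$. Taking square roots, summing over $k$ and applying Cauchy--Schwarz proves the lemma.
\end{proof}

\subsubsection{Chaining through Noisy Observations}

Below, $\sigma$ is uniform on $\{-1,1\}^n$, and sums over $\gamma$ run over $\{2^j:j\in\mathbb Z\}$. We write $I$ for Shannon mutual information and $\mathsf H$ for Shannon entropy. The next lemma is a form of the stochastic chaining in \cite{ZTL,Liu}; we include its proof.

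\begin{lem}\label{lem:chain}
Let $V\in\R^n$ be a function of $\sigma$, and let the random variables $Z_\gamma$ be conditionally independent given $\sigma$. Put $I_\gamma=I(\sigma;Z_\gamma)$ and $\Delta_\gamma^2=\E\|V-\E[V|Z_\gamma]\|_2^2$. If both sums below are finite, then
\[
\E\langle\sigma,V\rangle\le\Bigl(18\sum_\gamma\gamma I_\gamma\Bigr)^{1/2}\Bigl(\sum_\gamma\Delta_\gamma^2/\gamma\Bigr)^{1/2}.
\]
\end{lem}
\begin{proof}
Since $\log\E e^{\langle w,\sigma\rangle}\le\|w\|_2^2/2$, the variational formula for relative entropy shows that a distribution on the cube with mean $w$ has divergence at least $\|w\|_2^2/2$ from the uniform one. Hence $\E\|\E[\sigma|Z]\|_2^2\le2I(\sigma;Z)$ for every $Z$. Let $V_\gamma=\E[V|Z_\gamma]$. Conditional independence gives $I(\sigma;Z_\gamma,Z_{2\gamma})\le I_\gamma+I_{2\gamma}$. Conditioning on this pair, we obtain
\[
|\E\langle\sigma,V_\gamma-V_{2\gamma}\rangle|\le\sqrt{2(I_\gamma+I_{2\gamma})}\,(\Delta_\gamma+\Delta_{2\gamma}).
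\]
The expectations on the left telescope to $\E\langle\sigma,V\rangle$. Indeed, $|\E\langle\sigma,V-V_\gamma\rangle|\le\sqrt n\Delta_\gamma\to0$ as $\gamma\to0$, and $|\E\langle\sigma,V_\gamma\rangle|\le\sqrt{2I_\gamma}\max\|V\|_2\to0$ as $\gamma\to\infty$. Now apply Cauchy--Schwarz, using $\sum2\gamma(I_\gamma+I_{2\gamma})=3\sum\gamma I_\gamma$ and $\sum(\Delta_\gamma+\Delta_{2\gamma})^2/\gamma\le6\sum\Delta_\gamma^2/\gamma$.
\end{proof}

\subsubsection{Rademacher Complexity near a Ray}

\begin{lem}\label{lem:rad}
Let $\bx_1,\dots,\bx_n$ and $u_1,\dots,u_t$ lie in the Euclidean unit ball of $\R^d$, and let $\phi_1,\dots,\phi_n:\R^t\to[0,\infty)$ be $1$-Lipschitz for the $\ell_\infty$-norm. Let $R>0$, let $D\ge1$ be an integer, and let $T\subset\R^{t\times d}$ be nonempty and compact. Suppose that every $\bA\in T$ satisfies $\frac1n\sum_i\phi_i(\bA\bx_i)\le\mu$ and has rows $\bA_k=s_ku_k+W_k$ with
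\[
s_k\ge0,\qquad\sum_ks_k\le R,\qquad\sum_k\|W_k\|_q\le D^{1/q}.
\]
Then, with $m=\min\{p,2+\log D\}+\log t$,
\[
\E\max_{\bA\in T}\sum_{i=1}^n\sigma_i\phi_i(\bA\bx_i)\le C\sqrt{n(1+\mu)\bigl(R\log(et)+mD\bigr)} .
\]
\end{lem}
\begin{proof}
For each $\sigma$ fix a maximizer $\bA$ and its decomposition $(s,W)$, and put $V_i=\phi_i(\bA\bx_i)$. We will construct observations $Z_\gamma$ such that
\begin{equation}\label{eq:goal}
\sum_\gamma\gamma I_\gamma\le C\bigl(R\log(et)+mD\bigr),\qquad\sum_\gamma\Delta_\gamma^2/\gamma\le Cn(1+\mu).
\end{equation}
Lemma \ref{lem:chain} then gives the result.

Order the coordinates so that $\varsigma_j^2=\frac1n\sum_ix_{ij}^2$ is nonincreasing. Since $\sum_j\varsigma_j^2\le1$, we have $\varsigma_j^2\le1/D$ for $j>D$. Write $W=W'+W''$, where $W'$ is supported on the columns $j\le D$ and $W''$ on the remaining columns, if there are any.

\medskip\noindent\textbf{Step 1: observing $W''$.}
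Let $U=(U_i)_{i\le n}\in\R^{tn}$ with $U_i=W''\bx_i$, and let $\mathcal U$ be the finite set of values of $U$. For a standard Gaussian vector $g=(g_{ik})$, put $\xi_k=(\sum_ig_{ik}x_{ij})_{j>D}$. Let $p_0=\min\{p,2+\log D\}$, so that $2\le p_0\le m$. A standard normal variable has $L_m$-norm at most $\sqrt m$. Using this and Minkowski's inequality in $L_{m/p_0}$,
\[
\E\max_k\|\xi_k\|_p\le t^{1/m}\bigl(\E\|\xi_1\|_{p_0}^m\bigr)^{1/m}\le e\sqrt{mn}\Bigl(\sum_{j>D}\varsigma_j^{p_0}\Bigr)^{1/p_0}\le e\sqrt{mn}\,D^{1/p_0-1/2}.
\]
Since $D^{1/p_0}\le eD^{1/p}$, H\"older's inequality gives
\[
\E\max_{U\in\mathcal U}\langle g,U\rangle\le D^{1/q}\,\E\max_k\|\xi_k\|_p\le e^2\sqrt{mnD}.
\]
The majorizing measure theorem \cite[Theorem 2.4.1]{Tal} provides nested partitions $\mathcal P_0,\mathcal P_1,\dots$ of $\mathcal U$, with $|\mathcal P_0|=1$ and $|\mathcal P_l|\le2^{2^l}$, having the following property. If $\varrho_l=\varrho_l(U)$ is the Euclidean diameter of the cell of $\mathcal P_l$ containing $U$, then $\sum_l2^{l/2}\varrho_l$ is at most an absolute constant times the expected maximum above. Thus, for every $U\in\mathcal U$,
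\[
\sum_{l\ge0}2^{l/2}\varrho_l\le\mathsf w:=C\sqrt{mnD}.
\]
Let $b=n/\mathsf w$, and let $l_\gamma$ be the least $l$ with $\varrho_l\le b\gamma2^{l/2}$. Let $S_\gamma$ consist of $l_\gamma$ and the cell of $\mathcal P_{l_\gamma}$ containing $U$.

The event $l_\gamma=0$ does not depend on $U$, and when it holds, $S_\gamma$ is constant. Otherwise, assign weight $2^{-l-2^l}$ to each cell of level $l\ge1$. These weights sum to at most one, so in both cases $\mathsf H(S_\gamma)\le\E[2^{l_\gamma+1}\one(l_\gamma\ge1)]$. Now $l_\gamma=l$ implies $\gamma\ge\varrho_l/(b2^{l/2})$ and, if $l\ge1$, also $\gamma<\varrho_{l-1}/(b2^{(l-1)/2})$. Summing geometric series in $\gamma$ for each $U$ and $l$, we get
\begin{equation}\label{eq:tail}
\sum_\gamma\gamma\,\mathsf H(S_\gamma)\le\frac{8\mathsf w}b\le CmD,\qquad\sum_\gamma\frac{\E[\varrho_{l_\gamma}^2]}\gamma\le2b\mathsf w=2n.
\end{equation}

\medskip\noindent\textbf{Step 2: observing $s$ and $W'$.}
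Let $[\,\cdot\,]_\gamma$ round each entry toward zero to a multiple of $\gamma$. Put $\lambda(\gamma)=\log(t(e+\gamma))$ and $\tau_\gamma=\gamma/\sqrt{\lambda(\gamma)}$. Let $G_\gamma$ be $t\times d$ matrices with i.i.d.\ standard normal entries in the columns $j\le D$ and zeros elsewhere, independent of each other and of $\sigma$. Define
\[
Z_\gamma=\bigl(S_\gamma,\ [s]_\gamma,\ [W']_\gamma,\ W'-[W']_\gamma+\tau_\gamma G_\gamma\bigr).
\]
Then $I_\gamma$ is at most the sum of the entropies of the first three components and the mutual information between $\sigma$ and the fourth.

For a finitely valued random vector $w\in\R^N$ and $0<\pi\le1/2$, we have
\begin{equation}\label{eq:code}
\mathsf H([w]_\gamma)\le2\pi N+C\log(1/\pi)\sum_j\E\log(1+w_j^2/\gamma^2).
\end{equation}
To see this, bound the entropy of each entry of $[w]_\gamma/\gamma$ by its cross-entropy with the distribution giving mass $1-\pi$ to $0$ and mass $\pi/(2|h|(|h|+1))$ to each integer $h\ne0$. The cost of $0$ is at most $2\pi$. The cost of $h\ne0$ is at most $\log(4h^2/\pi)\le C\log(1/\pi)\log(1+h^2)$.

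We also use, for $x\ge0$,
\begin{equation}\label{eq:sums}
\sum_\gamma\gamma\log(1+x^2/\gamma^2)\le Cx,\qquad\sum_\gamma\gamma\lambda(\gamma)\log(1+x^2/\gamma^2)\le Cx\lambda(x).
\end{equation}
For $x>0$ these follow by substituting $z=\gamma/x$. Indeed, $\lambda(\gamma)\le\lambda(x)(1+\log_+z)$, and the sum of $z(1+\log_+z)\log(1+z^{-2})$ along any two-sided geometric sequence of ratio $2$ is at most an absolute constant.

For $\gamma>R$ we have $[s]_\gamma=0$. For $\gamma\le R$ we apply \eqref{eq:code} with $\pi=1/(2t)$. By \eqref{eq:sums},
\begin{equation}\label{eq:radial}
\sum_\gamma\gamma\,\mathsf H([s]_\gamma)\le2R+C\log(2t)\sum_k\E[s_k]\le CR\log(et).
\end{equation}
For $[W']_\gamma$ we apply \eqref{eq:code} with $N\le tD$ and $\pi=e^{-2\lambda(\gamma)}$, so that $2\pi N\le2D(e+\gamma)^{-2}$. The mutual information of the fourth component is at most the average divergence of its conditional law from the law of $\tau_\gamma G_\gamma$, which is
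\[
\frac{\E\|W'-[W']_\gamma\|_F^2}{2\tau_\gamma^2}\le\frac{\lambda(\gamma)}2\sum_{k,j}\E\min\Bigl\{1,\frac{|W'_{kj}|^2}{\gamma^2}\Bigr\}\le\lambda(\gamma)\sum_{k,j}\E\log\Bigl(1+\frac{|W'_{kj}|^2}{\gamma^2}\Bigr).
\]
By \eqref{eq:sums}, the last two components therefore contribute to $\sum_\gamma\gamma I_\gamma$ at most
\begin{equation}\label{eq:head}
CD+C\,\E\sum_{k,j}|W'_{kj}|\bigl(\log t+\log(e+|W'_{kj}|)\bigr).
\end{equation}
We have $\sum_{k,j}|W'_{kj}|\le D^{1/p}\sum_k\|W_k\|_q\le D$ and $\sum_{k,j}|W'_{kj}|^q\le D$. The first inequality shows that $\sum|W'_{kj}|\log(e+|W'_{kj}|)\le D(2+\log D)$. If $q>1$, then $\log(e+x)\le2+(p-1)x^{q-1}$ shows that the same sum is also at most $(p+1)D$. Hence \eqref{eq:head} is at most $CmD$. Together with \eqref{eq:tail} and \eqref{eq:radial}, this proves the first half of \eqref{eq:goal}.

\medskip\noindent\textbf{Step 3: the estimation error.}
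Fix $\gamma$ and write $G=G_\gamma$, $\tau=\tau_\gamma$. Draw $(\bar\sigma,\bar G)$ from the conditional law of $(\sigma,G)$ given $Z_\gamma$, conditionally independently of $(\sigma,G)$, and mark the quantities computed from it by a bar. The two pairs have the same law and almost surely produce the same $Z_\gamma$. Also, $\E\|V-\bar V\|_2^2=2\Delta_\gamma^2$. Equality of the observations gives
\[
\|s-\bar s\|_\infty\le\gamma,\qquad W'-\bar W'=\tau(\bar G-G),\qquad\|U-\bar U\|_2\le\varrho_{l_\gamma}.
\]
Put $N_i=(\tau\|G\bx_i\|_\infty-2\gamma)_+$. Since $|\langle u_k,\bx_i\rangle|\le1$, the Lipschitz property yields
\[
|V_i-\bar V_i|\le5\gamma+N_i+\bar N_i+\|U_i-\bar U_i\|_2 .
\]
Nonnegativity of $\phi_i$ also gives $|V_i-\bar V_i|\le V_i+\bar V_i$. Combining the two,
\[
|V_i-\bar V_i|\le\min\{5\gamma,V_i\}+\min\{5\gamma,\bar V_i\}+N_i+\bar N_i+\|U_i-\bar U_i\|_2 .
\]
The entries of $G\bx_i$ are centered normal variables of variance at most one. Any such variable $g$ satisfies $\E(|g|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$. Hence $\E[\bar N_i^2]=\E[N_i^2]\le t\tau^2e^{-2\lambda(\gamma)}\le\min\{\gamma,1\}^2$, and
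\[
\Delta_\gamma^2\le C\sum_i\E\bigl[\min\{\gamma,1+V_i\}^2\bigr]+C\,\E[\varrho_{l_\gamma}^2].
\]
Finally, $\sum_\gamma\min\{\gamma,x\}^2/\gamma\le4x$ for $x>0$, and $\sum_iV_i\le n\mu$. With \eqref{eq:tail}, this proves the second half of \eqref{eq:goal}.
\end{proof}

\subsubsection{Completing the Proof}

Fix $\eta>0$, put $\beta=\Lambda\kappa^q/n$, and define
\[
\omega=\frac{\kappa\log(et/\delta)}n+\beta\min\bigl\{1,((p-1)\eta)^{q/2}\bigr\},\qquad
\mathfrak R=\E\sup_{\bA\in K_\eta}\frac1n\sum_i\sigma_if_\bA(\bX_i,Y_i).
\]
By Lemma \ref{lem:ray} and $\|u_k\|_2\le\|u_k\|_q=1$, Lemma \ref{lem:rad} applies conditionally on the sample, with $T=K_\eta$, $D=\lceil\rho^q\rceil$ and $\mu=\sup_{K_\eta}\hat P_nf_\bA$. Here $D\le17\kappa^2$, so $m\le5\Lambda$. Since $D\le1+\rho^q$ and $\Lambda\le\kappa\log(et)$, we have $R\log(et)+mD\le Cn\omega$. Symmetrization and \eqref{eq:K} give $\E[\mu]\le1+\eta+2\mathfrak R$. By Jensen's inequality, $\mathfrak R\le C\sqrt{(2+\eta+2\mathfrak R)\omega}$, and therefore
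\[
\mathfrak R\le C\bigl(\sqrt{(1+\eta)\omega}+\omega\bigr).
\]

Let $\Xi=\sup_{\bA\in K_\eta}(\tilde P-\hat P_n)(f_\bA-f_{\bA^*})$. Symmetrization gives $\E[\Xi]\le2\mathfrak R$. We use Talagrand's concentration inequality in the following form \cite{Bou}. For a countable class of functions with $|g|\le b$ and $\tilde Pg^2\le v$, with probability at least $1-\delta$ the supremum of $(\tilde P-\hat P_n)g$ is at most twice its mean plus $C\sqrt{v\log(1/\delta)/n}+Cb\log(1/\delta)/n$. By continuity we may restrict to a countable dense subset of $K_\eta$. By \eqref{eq:K} we may take $b=3\kappa$ and $v=6\kappa(1+\eta)$, since $(f_\bA-f_{\bA^*})^2\le3\kappa(f_\bA+f_{\bA^*})$. Thus, with probability at least $1-\delta$,
\begin{equation}\label{eq:Xi}
\Xi\le C_1\bigl(\sqrt{(1+\eta)\omega}+\omega\bigr),
\end{equation}
where $C_1$ is an absolute constant.

Now take $\eta=C_2(r+r^2)$, with $C_2\ge1$ to be chosen. We claim that
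\begin{equation}\label{eq:omega}
\omega\le2r\eta\qquad\text{and}\qquad\omega\le2\max\{1,r^2\}.
\end{equation}
The first term of $\omega$ is at most $r^2$. If the minimum in the definition of $r$ equals $\beta^{1/2}$, then the second term of $\omega$ is at most $r^2$ as well. Otherwise $\beta<1$, because $p-1\ge1$ and $2/(4-q)\ge1/2$. In this case the second term is at most $1$, and it is also at most $r^{2-q/2}\eta^{q/2}\le r\eta$. This proves \eqref{eq:omega}.

The first bound in \eqref{eq:omega} gives $\omega\le2\eta^2/C_2$. If $r\ge1$, the second gives $\omega\le2\eta/C_2$. If $r<1$, then $\omega\le\min\{2,2\eta^2/C_2\}\le2\eta/\sqrt{C_2}$. Hence the right side of \eqref{eq:Xi} is at most $4C_1C_2^{-1/4}\eta$, which is less than $\eta$ for a sufficiently large absolute constant $C_2$.

Suppose that $\Xi<\eta$ and that some minimizer $\hat\bA$ of $\hat J$ has $J(\hat\bA)>J(\bA^*)+\eta$. The segment from $\bA^*$ to $\hat\bA$ then contains a point $\bA$ with $J(\bA)=J(\bA^*)+\eta$. By convexity, $\Omega(\bA)\le1$ and $\hat J(\bA)\le\hat J(\bA^*)$. So $\bA\in K_\eta$ and
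\[
\Xi\ge\bigl[J(\bA)-J(\bA^*)\bigr]-\bigl[\hat J(\bA)-\hat J(\bA^*)\bigr]\ge\eta,
\]
a contradiction. Thus $J(\hat\bA)-J(\bA^*)\le C_2(r+r^2)$ with probability at least $1-\delta$. Multiplying by $M$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

By scaling, assume $B=1$ and $\epsilon=1/\kappa$. Each construction below uses at most $\kappa^q$ coordinates, and the others are set to zero.

\subsubsection{Certificates for the Worst-case Risk}
Identify a randomized rule with its mean prediction $h(\bx)\in[-1,1]$. Let $\mathbf m=\E_{\tilde P}[Y\bX]$. Call a $[-1,1]$-valued random variable $u$, defined jointly with $\bX\sim\tilde P_\bX$, \emph{feasible} if $\|\E[u\bX]-\mathbf m\|_p\le\epsilon$. The functions $\E[u|\bX]$ with $u$ feasible are exactly the conditional means of $Y$ under distributions in $\Gamma(\tilde P)$. Hence the worst-case risk of $h$ is $(1-v(h))/2$, where
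\[
v(h)=\inf_{u\text{ feasible}}\E[u\,h(\bX)],\qquad\text{and}\qquad2\Ex(h)=v^*-v(h),\quad v^*=\sup_{h'}v(h').
\]
Every feasible $u$ gives an upper bound on $v(h)$. For a lower bound on $v^*$, take any vector $a$ and clip $a^T\bx$ to $[-1,1]$. H\"older's inequality then gives
\begin{equation}\label{eq:cert}
v^*\ge a^T\mathbf m-\epsilon\|a\|_q-\E\bigl(|a^T\bX|-1\bigr)_+ .
\end{equation}

We use three standard testing bounds \cite[Chapter 2]{Tsy}. Suppose the laws of the sample under the hypotheses have pairwise KL-divergences at most $\mathsf K$. With two hypotheses, the average error probability of any test is at least $\frac14e^{-\mathsf K}$ (Bretagnolle--Huber) and at least $\frac12(1-\sqrt{\mathsf K/2})$ (Pinsker). With $k$ hypotheses, it is at least $1-(\mathsf K+\log2)/\log k$ (Fano). We also use that the KL-divergence is at most the $\chi^2$-divergence.

\subsubsection{Rare Outliers}
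Let $k\le\kappa/8$ be a positive integer, and assume that $k=1$ or $q=1$. For $j\le k$ and $|w|\le1/4$, put $\pi_i=\epsilon(\frac12-w\one(i=j))$ and $\Pi=\sum_{i\le k}\pi_i$. Let $\xi$ be uniform on $\{-1,1\}^k$, and let $e_i$ be the coordinate vectors. Define $P_{j,w}$ by $Y=1$ and the mixture
\[
\bX=\begin{cases}
4\epsilon(1,\dots,1)&\text{with probability }1/2,\\
4\epsilon\xi&\text{with probability }1/4,\\
-e_i&\text{with probability }\pi_i,\quad1\le i\le k,\\
0&\text{with probability }1/4-\Pi.
\end{cases}
\]
Then $\|\bX\|_2\le1$, $\pi_i\ge\epsilon/4$, $1/4-\Pi\ge1/8\ge\epsilon$, and $m_i=2\epsilon-\pi_i$.

Let $u$ equal $0$, $2w\xi_j$, $-1$ and $0$ in the four cases, respectively. For every $i$,
\[
m_i-\E[uX_i]=2\epsilon-2\pi_i-2\epsilon w\one(i=j)=\epsilon,
\]
so $u$ is feasible, because $k=1$ or $p=\infty$. Writing $\hat h_j=\E[\xi_jh(4\epsilon\xi)]$, we get $v(h)\le\Pi+w\hat h_j/2$. On the other hand, if all $a_i\ge1$ and $\sum_ia_i\le1/(4\epsilon)$, then \eqref{eq:cert} gives
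\[
v^*\ge\sum_i\bigl[a_i(2\epsilon-\pi_i)-\epsilon a_i-\pi_i(a_i-1)\bigr]=\Pi+2\epsilon wa_j .
\]
Therefore, under $P_{j,w}$, every rule $h$ and every such $a$ satisfy
\begin{equation}\label{eq:outlier}
\Ex(h)\ge\frac w4\bigl(4\epsilon a_j-\hat h_j\bigr).
\end{equation}

\medskip\noindent\textbf{(a) The confidence term, for all $q$.}
Take $k=1$ and $w=\pm\eta_1$, where
\[
\eta_1=\min\Bigl\{\frac14,\sqrt{\frac{\kappa\log(1/\delta)}{64n}}\Bigr\}.
\]
For $w=\eta_1$, \eqref{eq:outlier} with $a=1/(4\epsilon)$ gives $\Ex(h)\ge\frac{\eta_1}4(1-\hat h_1)$. For $w=-\eta_1$, the choice $a=1$ gives $\Ex(h)\ge\frac{\eta_1}4(\hat h_1-\frac12)$. Consider the test that declares $w>0$ when the output of the algorithm has $\hat h_1>3/4$. Whenever it errs, $\Ex(h)\ge\eta_1/16$.

The two distributions differ only at $-e_1$ and $0$, by $2\epsilon\eta_1$ at each point. Their $\chi^2$-divergence is thus at most $16\epsilon\eta_1^2+4\epsilon\eta_1^2$. So we may take $\mathsf K=20n\epsilon\eta_1^2<\frac13\log(1/\delta)$. Under one of the two distributions, the test errs with probability greater than $\frac14\delta^{1/3}\ge\delta$.

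\medskip\noindent\textbf{(b) The logarithm, for $q=1$ and $\kappa\ge512$.}
Take $k=\lfloor\kappa/32\rfloor\ge16$ and the $k$ distributions $P_{j,\eta_2}$, where
\[
\eta_2=\min\Bigl\{\frac14,\sqrt{\frac{\kappa\log k}{32n}}\Bigr\}.
\]
The vector $a=(1,\dots,1)+(\frac1{4\epsilon}-k)e_j$ has $4\epsilon a_j\ge7/8$. By \eqref{eq:outlier}, under $P_{j,\eta_2}$ we have $\Ex(h)\ge\eta_2/32$ unless $\hat h_j>3/4$. Bessel's inequality gives $\sum_j\hat h_j^2\le1$, so at most one index has $\hat h_j>3/4$. Consider the test that returns this index if it exists, and an arbitrary index otherwise. Whenever it errs, $\Ex(h)\ge\eta_2/32$.

Any two of the distributions differ by $\epsilon\eta_2$ at two of the points $-e_i$, so we may take $\mathsf K=8n\epsilon\eta_2^2\le\frac14\log k$. By Fano's inequality, the test errs with probability at least $1/2$ under one of them.

\subsubsection{Weak Features}
Let $\eta_3=\frac1{512}\min\{1,(\kappa^q/n)^{2/(4-q)}\}$. We show that under some distribution, $\Ex(h)\ge\eta_3/64$ with probability greater than $\delta$. If $4n\eta_3^2<1$, then $\eta_3\le\eta_1$ because $\kappa\log(1/\delta)\ge16$, and (a) suffices. Otherwise put
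\[
k=\lceil4n\eta_3^2\rceil,\qquad\alpha=\frac\kappa{2(2k)^{1/q}} .
\]
Since $\eta_3^{2-q/2}\le\kappa^q/(512n)$, we have $2k\le16n\eta_3^2\le\kappa^q(\eta_3/32)^{q/2}$. Hence $2k\le\kappa^q$ and $\alpha^2\ge8/\eta_3$.

In $\R^{2k}$, let $\bx_0=(1,\dots,1)/(2k\alpha)$ and $\bx_j=(e_{2j-1}-e_{2j})/2$ for $1\le j\le k$. These points lie in the Euclidean unit ball, and $\|\bx_0\|_p=2\epsilon$. For $s\in\{-1,1\}^k$ define $P_s$ as follows. With probability $1/2$, $(\bX,Y)=(\bx_0,1)$. Each other point $\bx_j$ has probability $1/(2k)$, and $\E[Y|\bX=\bx_j]=\eta_3s_j$.

The choice $u(\bx_0)=0$, $u(\bx_j)=\eta_3s_j$ is feasible, because $\mathbf m-\E[u\bX]=\bx_0/2$. Let $f$ be the fraction of indices $1\le j\le k$ with $\operatorname{sign}h(\bx_j)\ne s_j$, where $\operatorname{sign}0=1$. Then
\[
v(h)\le\frac{\eta_3}{2k}\sum_{j=1}^ks_jh(\bx_j)\le\frac{\eta_3}2(1-f).
\]
Next, take $a_{2j-1}=\alpha+s_j$ and $a_{2j}=\alpha-s_j$. Then $a^T\bx_0=1$ and $a^T\bx_j=s_j$. So $a^T\mathbf m=(1+\eta_3)/2$, and the last term of \eqref{eq:cert} vanishes. Since $q\le2$, the power mean inequality gives
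\[
\epsilon\|a\|_q\le\epsilon(2k)^{1/q}\sqrt{\alpha^2+1}=\tfrac12\sqrt{1+\alpha^{-2}}\le\frac12+\frac{\eta_3}{32}.
\]
Thus $v^*\ge\eta_3/2-\eta_3/32$, and $\Ex(h)\ge\eta_3(f/4-1/64)$.

If $s$ and $s'$ differ in one coordinate, the KL-divergence between the laws of the sample is
\[
\frac n{2k}\,\eta_3\log\frac{1+\eta_3}{1-\eta_3}\le\frac{2n\eta_3^2}k\le\frac12 .
\]
Following Assouad's method, draw $s$ uniformly. By the Pinsker bound each sign is recovered incorrectly with probability at least $1/4$, so $\E[f]\ge1/4$ under some $P_s$. As $f\le1$, we then have $f\ge1/8$ with probability at least $1/7>\delta$. On this event $\Ex(h)\ge\eta_3/64$.

\subsubsection{Combining the Bounds}
For $q>1$, we have $\max\{\eta_1,\eta_3\}\ge c\min\{1,r^*\}$. For $q=1$ and $\kappa\ge512$, the integer $k$ in (b) satisfies $\log k\ge\frac13\log\kappa$, so $\max\{\eta_1,\eta_2\}\ge c\min\{1,r^*\}$. For $q=1$ and $\kappa<512$, we have $\log\kappa\le3\log(1/\delta)$, so $\eta_1\ge c\min\{1,r^*\}$. In each case, choosing the construction with the largest bound proves the theorem. \qed

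\end{document}
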